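# Sharp Sample Complexity Bounds for Noisy Recurrent Neural Networks on Long Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent neural network applies one block of weights at every position of a sequence. Although the number $w$ of weights is fixed, a noiseless sigmoid network can require $\Omega(wT)$ training sequences of length $T$. Fatollahi Pour and Ashtiani showed that Gaussian noise of standard deviation $\sigma$ on the neurons reduces this to $\widetilde O(w\log(T/\sigma))$. They left the optimality of this bound undetermined and asked whether it extends to ReLU networks. In this paper, we settle both questions for long sequences. Viewing the noisy block as a contractive transition on probability measures, we bound its entropy uniformly in $T$. We then prove a matching lower bound by making the network a reliable reader of its own weights. For state dimension $q$, under explicit size conditions, the sample complexity at constant accuracy is
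$$
\Theta\bigl(w\min\{\log(T/\sigma),\,q/\sigma^2\}\bigr).
$$
For sequences of unrestricted length, the worst case over input and state dimensions is $\Theta(w^{3/2}/\sigma^2)$. Finally, we show that noisy ReLU networks still require $\Omega(wT)$ samples.

## 1 Introduction

Recurrent networks process long inputs with a fixed number of parameters. This economy does not automatically carry over to the number of training examples. A real weight has infinitely many digits, and a recurrent network can read a new digit at every step. Its capacity can therefore grow linearly with the length of the input (Koiran and Sontag, 1998).

Reading digits in this way requires exact arithmetic. Fatollahi Pour and Ashtiani (2023) added independent $N(0,\sigma^2)$ noise to every neuron of a sigmoid network and proved that $\widetilde O(w\log(T/\sigma))$ samples then suffice, even with unbounded weights. Their lower bound concerns only $\sigma=0$. Is the remaining factor $\log T$ a property of noisy networks, or does it come from adding up errors over time in the proof? They also asked whether noise has the same effect for unbounded activations such as ReLU.

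Our approach starts from two observations. First, Taniguchi and Sonoda (2026) showed, for Picard-type operator learning, that the entropy of an iterated $\delta$-contraction is controlled by the entropy of one step at a resolution finer by the factor $1-\delta$. The number of iterations plays no role. Second, Gaussian noise makes a network with bounded activations forget its past (Maass and Sontag, 1999). A network with arbitrarily large weights is thus a contraction once its state is taken to be a probability measure.

The resulting upper bound replaces $T$ by $\min\{T,(1-\delta)^{-1}\}$. Most of our work goes into showing that this replacement is sharp. A network must keep information for nearly as long as the noise allows, and it must use that time to extract new digits from a constant fraction of its weights.

We make three contributions. First, we prove a generalization bound for noisy sigmoid networks that stays finite as $T\to\infty$. Second, we prove a lower bound that matches it up to constants in the number of weights, the state dimension, the length, the noise level, the accuracy and the confidence. Third, we answer the question about ReLU networks in the negative.

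## 2 Related Work

Koiran and Sontag (1998) studied the VC dimension of noiseless recurrent networks. The dependence of sample complexity on length has recently been analyzed for Transformers (Yang et al., 2026) and autoregressive generators (Hanneke et al., 2026). These results concern deterministic models. Maass and Orponen (1998) and Maass and Sontag (1999) showed that analog noise restricts the languages a network can recognize. The former also obtained VC bounds independent of the computation time for inputs of fixed dimension.

The closest work is Fatollahi Pour and Ashtiani (2023), whose model we use. Covering one noisy layer in total variation, including the truncation of unbounded weights, is their idea (see also Fatollahi Pour and Ashtiani, 2022). We combine it with the contraction argument of Taniguchi and Sonoda (2026), which builds on Sonoda et al. (2025).

Our lower bound draws on three earlier ideas. Siegelmann (1999) observed that a coin with real bias supplies logarithmically many bits of advice to an otherwise exact machine. AND/OR amplification (Valiant, 1984) detects small biases with little memory (Brody and Verbin, 2010; Braverman et al., 2021). Sparse parity-check codes give reliable storage from unreliable components (Taylor, 1968; Sipser and Spielman, 1996). What is new is a network in which every neuron is noisy and which reads the optimal number of bits from each of $\Omega(w)$ weights.

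## 3 Problem Setting

We write $c,C$ for positive universal constants, $\Phi$ for the standard normal distribution function, and $\mathrm{TV}$ for total variation distance.

### 3.1 Hypothesis Class

Let $\phi(t):=(1+e^{-t})^{-1}-\frac12$, applied coordinatewise. Fix an input dimension $p\ge1$, a state dimension $q\ge1$, a budget $w$, and $\sigma\in(0,1]$. A *block* is a list $W=(W_1,\dots,W_J)$ of matrices $W_j\in\mathbb R^{p_j\times p_{j-1}}$ with
$$
p_0=q+p,\qquad p_J=q+1,\qquad \sum_{j=1}^Jp_{j-1}p_j\le w.
$$
The depth, the hidden widths and the magnitudes of the weights are otherwise unrestricted. Starting from $s_0=0$, the network processes inputs $u_t\in[-\frac12,\frac12]^p$ by
$$
z_t^0=(s_{t-1},u_t)+\sigma\xi_t^0,\qquad
z_t^j=\phi(W_jz_t^{j-1})+\sigma\xi_t^j,\qquad
(s_t,o_t)=z_t^J,
$$
where the $\xi_t^j$ are independent standard Gaussian vectors. Its prediction is
$$
h_W(u_1,\dots,u_t):=\mathbb E\,o_t\in[-\tfrac12,\tfrac12].
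$$
For $T\in\mathbb N\cup\{\infty\}$, let $\mathcal H_T$ be the class of these predictors on finite sequences of length at most $T$. For finite $T$, our lower bounds use only sequences of length exactly $T$.

### 3.2 Population and Empirical Risks

Fix a margin $\gamma\in(0,\frac14]$ and the ramp loss $\rho_\gamma(t):=\min\{1,(1-t/\gamma)_+\}$. For a distribution on sequences $x$ and labels $y\in\{\pm1\}$, put $\mathcal L[h]:=\mathbb E\rho_\gamma(yh(x))$. Let $\widehat{\mathcal L}_n[h]$ be the corresponding average over $n$ independent examples.

The sample complexity $n^*(\varepsilon,\zeta)$ is the least $n$ for which some learner, for every distribution, returns $\widehat h$ with
$$
\mathcal L[\widehat h]\le\inf_{h\in\mathcal H_T}\mathcal L[h]+\varepsilon
$$
with probability at least $1-\zeta$. The learner may be improper.

We say that a class *shatters* $x_1,\dots,x_d$ if, for every $y\in\{\pm1\}^d$, it contains an $h$ with $y_ih(x_i)\ge\frac14$ for all $i$.

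## 4 Noisy Recurrence as a Contractive State-Transition Model

We take the law of $(s_t,o_t)$ as the state of the model. Each input $u$ acts on this law through a Markov kernel $K_{W,u}$. Put
$$
r:=\min\{q+1,\sqrt w\},\qquad T_{\rm eff}:=\min\{T,\,4e^{r/(4\sigma^2)}\}.
$$
Appendix A contains the proofs for this section.

**Lemma 4.1 (Uniform contraction).** *Let $\delta:=1-2\Phi(-\sqrt r/(2\sigma))$. For every block $W$, input $u$ and probability measures $\mu,\mu'$,*
$$
\mathrm{TV}(\mu K_{W,u},\mu'K_{W,u})\le\delta\,\mathrm{TV}(\mu,\mu').
$$
*Moreover, $(1-\delta)^{-1}\le4e^{r/(4\sigma^2)}$.*

**Lemma 4.2 (Entropy of the recurrent class).** *For $0<\varepsilon\le1$, the covering numbers in the supremum norm satisfy*
$$
\log\mathcal N(\mathcal H_T,\|\cdot\|_\infty,\varepsilon)\le Cw\log\frac{2wT_{\rm eff}}{\sigma\varepsilon}.
$$

## 5 Generalization Error Bounds

The following bound holds for all values of the parameters.

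**Theorem 5.1 (Length-uniform generalization).** *Let $\Lambda:=\log(2w/\sigma)+\min\{\log T,r/\sigma^2\}$. With probability at least $1-\zeta$,*
$$
\sup_{h\in\mathcal H_T}\bigl|\mathcal L[h]-\widehat{\mathcal L}_n[h]\bigr|
\le\frac C\gamma\sqrt{\frac{w\Lambda}{n}}+C\sqrt{\frac{\log(2/\zeta)}n}.
$$
*Consequently, $n^*(\varepsilon,\zeta)\le C\varepsilon^{-2}\bigl(\gamma^{-2}w\Lambda+\log(2/\zeta)\bigr)$ for $\varepsilon,\zeta\in(0,1)$.*

The proof inserts Lemma 4.2 into Dudley's entropy integral; see Appendix A.

## 6 Matching Lower Bounds for Long Sequences

For the lower bound, the input and the state must be wide enough to carry reliable signals.

**Assumption 6.1.** For a sufficiently large universal constant $C_0$,
$$
p=\lfloor\sqrt w\rfloor,\qquad C_0\log(2w/\sigma)\le q\le\sqrt w,\qquad w^{C_0}\le T\le\infty.
$$

This allows $\sigma$ to be constant or exponentially small in $q$.

**Theorem 6.2 (Shattering under noise).** *Under Assumption 6.1, $\mathcal H_T$ shatters at least*
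$$
c\,w\min\{\log(T/\sigma),\,q/\sigma^2\}
$$
*sequences.*

The main construction turns each of $\Omega(w)$ weights into a coin whose bias encodes $B\asymp\min\{\log T,q/\sigma^2\}$ labels. Counting the outcomes of a coin would require $\Omega(B)$ reliable bits of memory, and $B$ can be much larger than $q$. We instead let the input sequence supply a program that needs only $O(\log B)$ bits. These bits are stored in an error-correcting code, which fails with probability $e^{-\Omega(q/\sigma^2)}$ per step. Appendix B gives the details.

**Corollary 6.3 (Sharp sample complexity).** *Under Assumption 6.1, for $0<\varepsilon,\zeta<1/64$,*
$$
n^*(\varepsilon,\zeta)\asymp\frac{w\min\{\log(T/\sigma),\,q/\sigma^2\}+\log(1/\zeta)}{\varepsilon^2},
$$
*with constants depending only on $\gamma$. If $T=\infty$ and $w\ge C\log^2(2/\sigma)$, then*
$$
\max_{p,q}n^*(\varepsilon,\zeta)\asymp\frac{w^{3/2}\sigma^{-2}+\log(1/\zeta)}{\varepsilon^2}.
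$$

Thus the factor $\log T$ is necessary until $\log T$ reaches the order $q/\sigma^2$. Longer sequences increase the sample complexity by at most a constant factor.

## 7 An Unbounded Activation: ReLU Networks

Replace $\phi$ by $t_+$ in Section 3.1. Since the mean output is now nonnegative, we center the prediction as $\mathbb Eo_t-\frac12$. Call the resulting class $\mathcal H_T^{\rm ReLU}$.

**Theorem 7.1 (Linear lower bound for ReLU).** *Let $w\ge C$, $p=\lfloor\sqrt w\rfloor$ and $4\le q\le\sqrt w$. For every $\sigma\in(0,1]$ and $T\in\mathbb N$, the class $\mathcal H_T^{\rm ReLU}$ shatters at least $cwT$ sequences. For $0<\varepsilon,\zeta<1/64$, its sample complexity is at least $c(wT+\log(1/\zeta))/\varepsilon^2$.*

Rescaling suppresses the internal noise but not the input noise, which corrupts some instructions in any sufficiently long sequence. The proof in Appendix C uses a reflected random walk to select the desired digit despite these errors.

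## 8 Conclusion

We determined the sample complexity of noisy sigmoid recurrent networks on long sequences. Contraction in total variation stops the entropy from growing beyond the forgetting time, and a fault-tolerant construction attains the resulting bound. For ReLU networks, additive noise leaves the linear lower bound in place.

## Limitations

Sharpness is proved under Assumption 6.1. We do not determine the exact order for shorter sequences, narrower inputs or smaller states. The constants are not optimized, the lower bounds use large weights, and the upper bound does not provide an efficient learner. For ReLU networks we prove only a lower bound.

## A Upper Bounds: Proofs of Lemmas 4.1 and 4.2 and Theorem 5.1

We use the formula
$$
\mathrm{TV}\bigl(N(a,\sigma^2I),N(b,\sigma^2I)\bigr)=1-2\Phi\Bigl(-\frac{\|a-b\|_2}{2\sigma}\Bigr)\le\frac{\|a-b\|_1}{2\sigma}.\tag{1}
$$

*Proof of Lemma 4.1.* Since $p_J=q+1\le p_0$ and $p_0p_1\le w$, we have $\min\{p_1,p_J\}\le r$. In a layer of width at most $r$, any two mean vectors are at distance at most $\sqrt r$. By (1), any two transition laws of that layer are at total variation distance at most $\delta$. Its kernel is therefore a $\delta$-contraction. The other kernels do not increase total variation. Finally,
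$$
2\Phi(-x)\ge\frac{2e^{-(x+1)^2/2}}{\sqrt{2\pi}}\ge\tfrac14e^{-x^2}\qquad(x\ge0).\qquad\square
$$

*Proof of Lemma 4.2.* Fix $W$ and $\eta\in(0,1)$.

**Step 1: Rounding one neuron.** Consider a neuron with weight vector $a\in\mathbb R^d$, where $d\le w$. At any time and on any input sequence, its input in the network $W$ has the form $Z=V+\sigma\xi$, with $\xi$ standard Gaussian and independent of $V$. Also $\mathbb E\|Z\|_2^2\le d(\frac14+2\sigma^2)\le9d/4$.

Put $S:=1/(\sigma\eta)$. If $\|a\|_2>S$, replace $a$ by $Sv$, where $v=a/\|a\|_2$. The density of $\langle v,Z\rangle$ is at most $1/(\sigma\sqrt{2\pi})$, so
$$
\mathbb E|\phi(\langle a,Z\rangle)-\phi(S\langle v,Z\rangle)|\le\mathbb Ee^{-S|\langle v,Z\rangle|}\le\eta.
$$
Next, round each coordinate toward zero to a multiple of $\eta/w$, and call the result $a'$. Since $\phi$ is $\frac14$-Lipschitz,
$$
\mathbb E|\phi(\langle a,Z\rangle)-\phi(\langle a',Z\rangle)|\le2\eta.\tag{2}
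$$
Doing this for every neuron gives a block $W'$ that does not depend on the input sequence. Its weights lie in a fixed set of size at most $3w/(\sigma\eta^2)$.

**Step 2: Propagation in time.** Let $\mu_t,\mu_t'$ be the laws of $(s_t,o_t)$ under $W,W'$, with $\mu_0=\mu'_0$ the point mass at zero. Replace the layers of one block one at a time, starting with the last. Each replaced layer receives its input from unchanged layers, so (1) and (2) give
$$
\mathrm{TV}(\mu_{t-1}K_{W,u_t},\mu_{t-1}K_{W',u_t})\le\sum_{j=1}^J\frac{p_j\eta}\sigma\le\frac{w\eta}\sigma.
$$
By Lemma 4.1, the errors $e_t:=\mathrm{TV}(\mu_t,\mu_t')$ satisfy $e_t\le\delta e_{t-1}+w\eta/\sigma$. Hence $e_t\le T_{\rm eff}w\eta/\sigma$ for all $t\le T$. Both outputs have second moment at most $5/4$. A maximal coupling and the Cauchy–Schwarz inequality give $|h_W-h_{W'}|\le3\sqrt{e_t}$.

**Step 3: Counting.** Choose $\eta:=\sigma\varepsilon^2/(9wT_{\rm eff})$. An architecture is determined by the positive integers $p_0p_1,\dots,p_{J-1}p_J$, whose sum is at most $w$. There are fewer than $2^w$ such lists. We obtain an $\varepsilon$-cover of size at most $2^w(3w/(\sigma\eta^2))^w$. $\square$

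*Proof of Theorem 5.1.* By Lemma 4.2 and Dudley's inequality, the Rademacher complexity of $\mathcal H_T$ is at most
$$
\frac C{\sqrt n}\int_0^1\sqrt{w(\Lambda+\log(1/\varepsilon))}\,d\varepsilon\le C'\sqrt{\frac{w\Lambda}n}.
$$
The loss is $\gamma^{-1}$-Lipschitz and takes values in $[0,1]$. Symmetrization, the contraction inequality and McDiarmid's inequality give the first claim. Approximate empirical risk minimization gives the second. $\square$

## B Lower Bounds: Proofs of Theorem 6.2 and Corollary 6.3

In Sections B.2 and B.3 we work with *sign networks*. They have activation $\operatorname{sign}$, with $\operatorname{sign}(0)=0$, inputs in $[-1,1]$, and noise level $\tau:=2\sigma$. The *value* of a neuron is its output before noise is added, and a tilde denotes the output after noise. We assume there that $\sigma\le\sigma_0$, where $\sigma_0\le\frac12$ is a sufficiently small universal constant.

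After all signals are halved, a sign network is a limit of sigmoid networks. To see this, multiply every weight by $K$ and use the same noise for all $K$. A nonzero weight vector has an almost surely nonzero preactivation in the sign network, while a zero weight vector gives the value zero in both networks. Induction over the unrolled network gives almost sure convergence as $K\to\infty$, and the mean outputs converge by boundedness. To shatter a finite set, it therefore suffices to produce each required sign with probability at least $0.9$.

### B.1 Reading a Coin with Few States

A *clocked automaton* with $N$ states and length $L$ consists of an initial state, an accepting state, and maps $f_t:[N]\times\{\pm1\}\to[N]$ for $1\le t\le L$. It reads one independent coin per step. It outputs $+1$ if it ends in the accepting state, and $-1$ otherwise. The *bias* of a coin is its probability of being $+1$.

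**Lemma B.1.** *Let $m\ge2$ and $B\ge1$. Let $\theta_1<\dots<\theta_{2^B}$ lie in $[0,1]$, with consecutive gaps at least $m^{-4}2^{-B}$. For every $\chi:[2^B]\to\{\pm1\}$, there is a clocked automaton with*
$$
N\le C(B+\log m)^2,\qquad L\le(m2^B)^C
$$
*that, for every $k$, outputs $\chi(k)$ with probability at least $0.99$ on coins of bias $\theta_k$.*

*Proof.* **Step 1: Amplifying a gap.** Consider two biases with midpoint $v$ and gap $g$. If $v\ge\frac12$, replace the coin by the AND of two independent copies. The gap becomes $2vg$ and the midpoint becomes $v^2+g^2/4$. If $v<\frac12$, use OR, which is the same operation with the outcomes exchanged. In either case the gap is multiplied by $1+2|v-\frac12|$.

If $g\le\frac14$ and $|v-\frac12|<\frac1{10}$, the new midpoint is at distance at least $\frac1{10}$ from $\frac12$, because $0.6^2+\frac1{64}<0.4$. Thus every two steps multiply the gap by at least $\frac65$ until it exceeds $\frac14$.

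For each $k\ge2$, this gives a read-once AND/OR formula of depth $D\le C(B+\log m)$ whose acceptance probabilities at $\theta_{k-1}$ and $\theta_k$ differ by at least $\frac14$. Its acceptance probability is increasing in the bias.

**Step 2: Evaluating the formula.** Such a formula can be evaluated in $2^D$ steps with $D+2$ states. This is clear for $D=0$. For larger $D$, evaluate the left subformula. If its value determines the result, enter one additional waiting state, and convert that state to the result at the last step. Otherwise, reuse the old states to evaluate the right subformula.

**Step 3: Scanning the thresholds.** Test $k$ evaluates its formula $M:=32(B+5)$ times. It passes if the acceptance frequency exceeds the midpoint of the two acceptance probabilities. By monotonicity and Hoeffding's inequality, it distinguishes biases at most $\theta_{k-1}$ from biases at least $\theta_k$ with error at most $e^{-M/32}\le2^{-B}/100$.

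Initialize an answer bit to $\chi(1)$. Run the tests $k=2,\dots,2^B$ in order, and overwrite the answer with $\chi(k)$ whenever test $k$ passes. If no test errs, the final answer is correct. The time determines which test is running, so $2(M+1)(D+2)$ states suffice, where $D$ is the largest depth used. The length is at most $2^BM2^D$. $\square$

### B.2 Storing Coins in the Weights

The noise on unselected inputs passes through all the weights. The next construction makes the bias of the selected coin exactly independent of the other stored values.

**Lemma B.2.** *Let $m\ge8$. There are an interval $I\subset[0,1]$ of length $m^{-4}$, inputs $u^{ij}$ for $i,j\in[m]$, and a three-layer sign architecture with input dimension and widths $O(m)$, with the following property. For every $(\theta_{ij})\in I^{m\times m}$, some choice of weights makes the value of the final neuron on input $u^{ij}$ a coin of bias exactly $\theta_{ij}$, for all $i,j$.*

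*Proof.* The input $u^{ij}$ consists of $v=e_i\in\mathbb R^{m+1}$, $d=e_j\in\mathbb R^m$, and $2m$ coordinates equal to $1$. For each $l\in[m]$, take a unit vector $a_l\in\mathbb R^{m+1}$. Its first $m$ coordinates may be chosen freely in $[0,m^{-1/2}]$, since the last coordinate can normalize it.

The first layer computes
$$
b_l=\operatorname{sign}\langle a_l,\widetilde v\rangle,\qquad \mu_l=\operatorname{sign}\widetilde d_l,
$$
together with the signs $k_l^+,k_l^-$ of two constant inputs reserved for $l$. In particular, $\mathbb P(b_l=1)=\Phi(a_{li}/\tau)$. The second layer computes
$$
g_l^\pm=\operatorname{sign}\bigl(\pm(\widetilde b_l+\widetilde\mu_l)-\widetilde k_l^\pm\bigr).
$$
It also contains a neuron with zero weights, whose noisy output is pure Gaussian noise. The final neuron takes the sign of $\sum_l(\widetilde g_l^++\widetilde g_l^-)$ plus a multiple of this noise. Choose the multiple so that the total variance of the second-layer noise in this sum is $m^4$. Given the variables $G_l:=g_l^++g_l^-$, the final value equals $1$ with probability
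$$
\Phi\Bigl(m^{-2}\sum_lG_l\Bigr).
$$

Conditionally on $(b_l)_l$, the $G_l$ are independent. For $l\ne j$, the variable $\widetilde\mu_l$ is symmetric, so changing the sign of $b_l$ reflects the law of $\widetilde b_l+\widetilde\mu_l$. This leaves the law of $G_l$ unchanged, because $\widetilde k_l^+$ and $\widetilde k_l^-$ are independent and identically distributed. The conditional bias therefore depends only on $b_j$. Call it $\pi_\pm$ when $b_j=\pm1$. These two numbers depend only on $m$ and $\tau$.

Given $b_j$, seven noise variables enter $G_j$. If each has magnitude at most $\frac18$, then $G_j=0$ for $b_j=1$ and $G_j=-2$ for $b_j=-1$. For small $\sigma_0$, the two conditional means of $G_j$ thus differ by at least $1$. Using $|\Phi(t)-\frac12-t/\sqrt{2\pi}|\le|t|^3/15$ and $|\sum_lG_l|\le2m$, we get
$$
\pi_+-\pi_-\ge\frac1{\sqrt{2\pi}\,m^2}-\frac{16}{15m^3}\ge\frac1{4m^2}.
$$
The unconditional bias is $\pi_-+(\pi_+-\pi_-)\Phi(a_{ji}/\tau)$. Since $\tau\le1$, it covers an interval of length at least $m^{-5/2}/16\ge m^{-4}$ as $a_{ji}$ varies. This interval is the same for all $i,j$. $\square$

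### B.3 Reliable Simulation of the Automaton

We use the following form of the expander codes of Sipser and Spielman (1996). Here $d_H$ is Hamming distance.

**Lemma B.3.** *There is $\alpha\in(0,\frac12)$ such that, for every sufficiently large even $\ell$, there are a code $\mathcal C\subset\{\pm1\}^\ell$ with $|\mathcal C|\ge2^{\ell/2}$ and a map $\mathrm{Dec}:\{\pm1\}^\ell\to\{\pm1\}^\ell$ satisfying*
$$
d_H(\mathrm{Dec}(x),a)\le\tfrac12d_H(x,a)\qquad\text{whenever }a\in\mathcal C,\ d_H(x,a)\le\alpha\ell.
$$
*Each output of $\mathrm{Dec}$ depends on $O(1)$ inputs, and each input affects $O(1)$ outputs. Distinct codewords are at distance greater than $\alpha\ell$.*

*Proof.* We use the standard expansion property of random biregular graphs (Richardson and Urbanke, 2008, Chapter 8). For some constants $d,\alpha$ and all large even $\ell$, there is a bipartite graph with $\ell$ left vertices of degree $d$ and $\ell/2$ right vertices of degree $2d$, in which every left set $S$ with $|S|\le2\alpha\ell$ has at least $\frac{15}{16}d|S|$ neighbors. For such $S$, at most $d|S|/8$ edges join $S$ to right vertices having two or more neighbors in $S$.

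Let the right vertices be parity checks. They define a code of size at least $2^{\ell/2}$. Let $\mathrm{Dec}$ flip each bit for which more than half of its checks fail. It fixes every codeword.

Let $E$ and $E'$ be the error sets before and after decoding, with $1\le|E|\le\alpha\ell$. For each $v\in E'$, at least half of the checks of $v$ meet $E\setminus\{v\}$. If $|E'|>|E|/2$, choose $E''\subset E'$ with $|E|/2<|E''|\le|E|$. The edge bound for $S=E\cup E''$ gives $d|E''|/2\le d|E|/4$, a contradiction. The distance claim follows by taking $x$ to be a second codeword. $\square$

**Proposition B.4.** *There is a universal constant $C_1$ with the following property. Suppose that $\sigma\le\sigma_0$, $B\ge1$, $\ell$ is even, and*
$$
C_1\le\ell\le m,\qquad C_1\log(mB)\le\ell,\qquad C_1(B+\log m)\le\ell/\sigma^2.\tag{3}
$$
*Then a sigmoid architecture with state dimension $\ell$, between $2$ and $C_1$ layers, and input dimension and widths at most $C_1m$, shatters $m^2B$ sequences of any prescribed length at least $(m2^B)^{C_1}$.*

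*Proof.* **Step 1: One instruction.** The block contains the network of Lemma B.2, with its final neuron repeated $\ell$ times. These copies read the same noisy signals, so they have a common value $\kappa$. This part of the block does not read the state. For a fixed address $(i,j)$, it produces independent coins at successive times.

The rest of the block is a controller with state $x\in\{\pm1\}^\ell$. An *instruction* is an input consisting of codewords $a,a^+,a^-$ and an offset $v\in\{\pm1\}^{2\ell}$. The controller computes
$$
\mu=\operatorname{sign}\Bigl(\sum_{k=1}^\ell x_ka_k+\sum_{k=1}^{2\ell}v_k\Bigr),\qquad
x'=\begin{cases}a^\kappa,&\mu=1,\\ \mathrm{Dec}(x),&\mu=-1.\end{cases}\tag{4}
$$
It also outputs $\mu$.

We compute $\mu$ in $\ell+1$ identical neurons, one for each state coordinate and one for the output. We call these neurons and the copies of $\kappa$ *wide*. Everything else in (4) is a Boolean circuit of size $O(\ell)$ with bounded depth, fan-in and fan-out. Implement it with gates $\operatorname{sign}(\pm y_1)$ and $\operatorname{sign}(\pm y_1\pm y_2\pm y_3)$, supplying each Boolean constant through its own input coordinate. Copy gates align the layers. The first controller layer consists of copy gates, which also turn the zero initial state into a sign vector.

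**Step 2: Faults.** Call a noise variable *large* if its magnitude exceeds $\frac18$. A gate that is not wide acts correctly on its Boolean inputs unless one of their noise variables is large. Indeed, each input carries at most two noise variables, so the total perturbation is otherwise at most $\frac34$. Through such gates, one large variable affects at most $C_2$ neurons, where $C_2$ is universal.

Fix $\beta>0$ with $(2C_2+1)\beta\le\alpha/8$. Call a time step *good* if both of the following hold:

1. At most $\beta\ell$ of the $O(\ell)$ noise variables of the controller, including those on the wide neurons, are large.
2. The noise variables on the $3\ell$ summands in (4) have sum at most $\beta\ell$ in magnitude.

For small $\sigma_0$, a step fails to be good with probability at most
$$
2^{C\ell}\bigl(2e^{-1/(128\tau^2)}\bigr)^{\beta\ell}+2e^{-\beta^2\ell/(6\tau^2)}\le e^{-c\ell/\sigma^2}.\tag{5}
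$$
In a good step, the sum in (4) is perturbed by at most $\alpha\ell/8$. If $\mu$ is correct, at most $\alpha\ell/8$ coordinates of $x'$ are computed incorrectly.

Say that $x$ *represents* $b\in\mathcal C$ if $d_H(x,b)\le\alpha\ell/4$. In that case,
$$
\langle x,a\rangle\ge(1-\tfrac\alpha2)\ell\quad\text{if }a=b,\qquad
\langle x,a\rangle\le(1-\tfrac{3\alpha}2)\ell\quad\text{if }a\ne b.
$$
Choose $v$ with sum within $1$ of $-(1-\alpha)\ell$. In a good step, $\mu=1$ then holds exactly when $a=b$. If $a=b$, the new state represents $a^\kappa$. Otherwise it still represents $b$, since its distance from $b$ is at most $\alpha\ell/8+\alpha\ell/8$.

If instead $v=(1,\dots,1)$, a good step has $\mu=1$ for every previous state. This gives an unconditional reset.

**Step 3: The program.** Choose $\theta_1<\dots<\theta_{2^B}$ in $I$ with spacing $m^{-4}2^{-B}$. For $b\in[B]$, let $\chi_b(k)$ be the $b$-th binary digit of $k-1$, written as a sign. Take the automaton for $\chi_b$ from Lemma B.1. By (3), $2N\le2^{\ell/2}$. We can therefore assign a distinct codeword to each pair consisting of an automaton state and a time parity.

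The sequence indexed by $(i,j,b)$ supplies the address $u^{ij}$ throughout. Its first instruction resets the controller to the initial state, with parity zero. To simulate automaton step $t$, it runs through all $s\in[N]$ and issues the instruction
$$
a=\operatorname{code}(s,t-1),\qquad a^\pm=\operatorname{code}(f_t(s,\pm1),t),
$$
where times are read modulo $2$. A last instruction compares the state with the accepting state at parity $L$. To reach the prescribed length, we place arbitrary inputs before the reset.

Consider the fault-free controller driven by the same coins. Exactly one instruction matches in each sweep, because a match changes the parity. The position of that instruction is determined by earlier sweeps. The coins it uses are therefore independent and have bias $\theta_{ij}$, so it simulates the automaton exactly.

The actual controller follows this simulation if all $NL+2$ steps are good. By (3) and (5), this fails with probability at most $(m2^B)^Ce^{-c\ell/\sigma^2}\le0.01$. Copying the last value of $\mu$ to the output fails with probability at most $0.01$ for small $\sigma_0$.

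Given labels $y(i,j,b)$, choose $k(i,j)$ such that $\chi_b(k(i,j))=y(i,j,b)$ for all $b$, and store $\theta_{ij}:=\theta_{k(i,j)}$. The input sequences do not depend on the labels, and each receives its label with probability at least $0.97$. Passing to sigmoid networks finishes the proof. $\square$

### B.4 The Case of Very Small Noise

The factor $\log(1/\sigma)$ comes from ordinary digit extraction, as in Koiran and Sontag (1998), stopped before the noise becomes visible.

**Proposition B.5.** *Under Assumption 6.1, if $\sigma\le w^{-C_0}$, then $\mathcal H_T$ shatters at least $cw\log(1/\sigma)$ sequences.*

*Proof.* Put $m:=\lfloor\sqrt w/8\rfloor$, $\lambda:=\sigma^{1/4}$, $K:=\sigma^{-1/8}$ and $B:=\lfloor\log_4(1/\lambda)\rfloor$. Then $m\le K$ and $B\le T$. Encode labels by
$$
a_{ji}:=\lambda\sum_{b=1}^By(i,j,b)4^{-b}.
$$
We use one state coordinate $s$. The input consists of $v=e_i/2\in\mathbb R^m$, a selector $d\in\{0,\frac12\}^{\{0,\dots,m\}}$ with exactly one zero, and a coordinate $d_*=\frac12$. Suppressing the noise in the notation, the three layers are
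$$
\begin{aligned}
&g_0=\phi(4s+Kd_0),\qquad g_l=\phi(8\langle a_l,v\rangle+Kd_l)\ \ (l\in[m]),\qquad g_*=\phi(Kd_*);\\
&P=\phi(4Y),\qquad Q=\phi(KY/\lambda),\qquad\text{where }Y:=\textstyle\sum_{l=0}^mg_l-mg_*;\\
&s'=\phi(16P-8\lambda Q),\qquad o=\phi(KQ).
\end{aligned}
$$
The architecture has at most $w$ weights, including the zero weights of unused coordinates.

The sequence $(i,j,b)$ selects index $j$ at the first of its last $b$ steps, and index $0$ afterwards. Only $O(mB)$ noise variables enter these steps, counting the noise on the incoming state. By Chebyshev's inequality, all have magnitude at most $\sigma^{3/4}$ except with probability $O(mB\sigma^{1/2})\le0.01$. We work on this event.

We have $\phi(4x)=x+O(|x|^3)$ and $|\phi(x)-\frac12\operatorname{sign}x|\le e^{-|x|}$. The $m$ unselected neurons therefore cancel $mg_*$ up to $O(\sigma^{5/8})$, whatever the earlier state was. Number the last $b$ steps by $t=1,\dots,b$, and set
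$$
Y_t^*:=\lambda\sum_{k=t}^By(i,j,k)4^{t-1-k},\qquad e_t:=|Y_t-Y_t^*|.
$$
Then $e_1=O(\sigma^{5/8})$ and $\lambda/6\le y(i,j,t)Y_t^*\le\lambda/3$. If $e_t\le\lambda/12$, it follows that $Q_t=\frac12y(i,j,t)+O(\sigma^{3/4})$ and, for $t<b$,
$$
Y_{t+1}=4Y_t-\lambda y(i,j,t)+O(\sigma^{5/8}).
$$
Induction gives $e_t\le C4^t\sigma^{5/8}\le C\sigma^{3/8}\le\lambda/12$. The final output value, multiplied by $y(i,j,b)$, is thus at least $0.4$ on this event. It is always at least $-\frac12$, so the $m^2B$ sequences are shattered. $\square$

### B.5 Completion of the Proofs

*Proof of Theorem 6.2.* If $T<1/\sigma$, then $\sigma\le w^{-C_0}$ and $\log(T/\sigma)\le2\log(1/\sigma)$, so Proposition B.5 suffices. Suppose that $T\ge1/\sigma$.

Let $R:=\lceil\sigma_0^{-2}\rceil$. Repeat every input, state coordinate and hidden neuron $R$ times, and let each neuron read the averages of the copies. This simulates noise level $\sigma/\sqrt R\le\sigma_0$ exactly. Apply Proposition B.4 at that noise level with
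$$
m:=\lfloor c_2\sqrt w\rfloor,\qquad \ell:=2\lfloor c_2q/2\rfloor,\qquad B:=\lfloor c_3\min\{\log T,q/\sigma^2\}\rfloor.
$$
For small $c_2$, the repeated inputs and states fit into dimensions $p$ and $q$. Give the unused coordinates zero weights. The total number of weights is then at most
$$
4RC_1m\sqrt w+C_1(RC_1m)^2\le w.
$$
Next choose $c_3$ small, and then $C_0$ large. Since $mB\le w/\sigma^2$, Assumption 6.1 gives $B\ge1$, condition (3), and $(m2^B)^{C_1}\le T$. Hence $m^2B$ sequences are shattered. The claim follows from $\log(T/\sigma)\le2\log T$. $\square$

*Proof of Corollary 6.3.* Under Assumption 6.1, we have $\Lambda\le C\min\{\log(T/\sigma),q/\sigma^2\}$, so Theorem 5.1 gives the upper bound.

For the lower bound, consider distributions supported on $d$ shattered sequences. The best ramp risk in the class equals the Bayes classification risk. The ramp risk of any predictor is at least the classification risk of its sign. A ramp-loss learner therefore gives an agnostic learner for all binary labelings of $d$ points. For $\varepsilon,\zeta<1/64$, such a learner needs at least
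$$
c\,\frac{d+\log(1/\zeta)}{\varepsilon^2}\tag{6}
$$
examples (Anthony and Bartlett, 1999, Theorem 5.2). Now apply Theorem 6.2.

For the last assertion, use $r\le\sqrt w$ in Theorem 5.1 and take $q=\lfloor\sqrt w\rfloor$ in Theorem 6.2. $\square$

## C ReLU Networks: Proof of Theorem 7.1

**Step 1: Removing the internal noise.** Multiply the first-layer weights of the external inputs by $A$, and divide the weights of the output neuron by $A$. By positive homogeneity, the prediction is that of the original block with input noise $\sigma$ and internal noise $\sigma/A$. A fixed unrolled network is Lipschitz in its noise variables. Letting $A\to\infty$, it suffices to obtain margins greater than $\frac14$ with input noise only.

For $x\ge0$, write $[x\mid t]:=x\mathbf 1_{\{t>0\}}$. The bias-free ReLU expression $x-(x-Kt_+)_+$ lies in $[0,x]$ and, for fixed $x,t$, equals $[x\mid t]$ for all large $K$. We first describe the network with these ideal gates.

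**Step 2: The block.** Let $m\asymp\sqrt w$ be a power of two, with a sufficiently small implied constant. Let $H_1,\dots,H_m\in\{\pm1\}^m$ be the rows of a Hadamard matrix. The sequence indexed by $(i,j,t)\in[m]^2\times[T]$ uses four input groups of size $m$. The first three are always $\frac12\mathbf 1$, $\frac12H_i$ and $\frac12H_j$. The fourth is $-\frac12\mathbf 1$ up to time $t$ and $\frac12\mathbf 1$ afterwards. From their noisy versions $v^1,\dots,v^4$, compute
$$
U=\tfrac2m|\langle\mathbf 1,v^1\rangle|,\quad
\alpha_k=\tfrac2m\langle H_k,v^2\rangle-\tfrac U2,\quad
\beta_l=\tfrac2m\langle H_l,v^3\rangle-\tfrac U2,\quad
V=\tfrac2m\langle\mathbf 1,v^4\rangle.
$$
Each normalized inner product has noise variance at most $4/m$.

Given labels $b_{ijt}\in\{0,1\}$, put $a_{ji}:=\sum_{t=1}^Tb_{ijt}2^{-t}+2^{-T-1}$. The state consists of a unit $e$, a digit register $x$, a walk $z$ and an answer $g$. They are updated by
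$$
\begin{aligned}
&E=U-[U\mid e],&&e'=e+E,\\
&X=x+\sum_l\Bigl[\sum_ka_{lk}[E\mid\alpha_k]\Bigm|\beta_l\Bigr],&&D=[e'\mid2X-e'],\\
&x'=(2X-D)_+,&&z'=(z+2[e'\mid V]-e')_+,\\
&g'=[g\mid z']+D-[D\mid z'],&&o=\min\{g',e'\}.
\end{aligned}
$$
These formulas have bounded depth and width $O(m)$, so they fit within $w$ weights.

**Step 3: Correctness.** Below, $o(1)$ refers to $m\to\infty$ and is uniform in $T$ and $\sigma\le1$.

Almost surely, $E=U_1>0$ at the first step and $E=0$ afterwards. Hence $e'=U_1$ at every step. With probability $1-o(1)$, the only positive address signals at the first step are $\alpha_i$ and $\beta_j$. On this event the register is loaded with $U_1a_{ji}$, and $D=U_1b_{ijs}$ at each time $s$.

The process $z/U_1$ is a reflected walk with steps $\pm1$. It is directed downward up to time $t$ and upward afterwards. Its steps are wrong independently, each with probability at most $\eta:=e^{-m/8}$. If $z_t>0$, at least half of the steps in some interval ending at $t$ are wrong. If $z_s=0$ for some $s>t$, the same holds for an interval starting at $t+1$. These events have total probability at most
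$$
2\sum_{k\ge1}2^k\eta^{k/2}=o(1).
$$
The answer is overwritten by $D$ exactly when the walk is at zero. Thus $o_T=U_1b_{ijt}$ with probability $1-o(1)$. Since $0\le o_T\le U_1$ and $\mathbb E|U_1-1|=o(1)$, we have $|\mathbb Eo_T-b_{ijt}|\le\frac18$ for large $m$.

Finally, replace the ideal gates by their ReLU versions. For each realization of the input noise, the two computations agree for all large $K$. The output always lies in $[0,\sum_{s\le T}U_s]$, so the means converge by dominated convergence. Choosing $K$ and then $A$ large shows that the $m^2T$ sequences are shattered. The sample complexity bound follows from (6). $\square$
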